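\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\begin{document}

\begin{center}
{\LARGE\bf A short proof of the oracle property\\[2mm] of penalized M-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent{\bf Abstract}\ \ We revisit the theorems of Wang and Zhu on M-estimation with a locally linearized penalty and a growing number of covariates. As printed, their oracle theorem is vacuously true whenever some coefficient is zero, and their consistency theorem is false. We state corrected versions, show by examples that none of the added conditions can be deleted, and give a short self-contained proof. Its main step is one first-moment inequality: once the score is clipped and the linear term removed, the empirical loss is uniformly close to a sum of Huber functions. No covering argument, chaining or exponential inequality is used.

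\medskip
\noindent{\bf Keywords:} M-estimation; Diverging dimension; Oracle property; Convexity\\
{\it AMS Classification}: 62F12, 62E20, 62J05.

\noindent\hrulefill

\section*{\normalsize\bf 1\quad Introduction}

Consider the linear model $y_i=x_i^T\beta_0+\varepsilon_i$, $1\le i\le n$, where the dimension $p=p_n$ may grow with $n$ and only $k=k_n$ coordinates of $\beta_0$ are nonzero. Let $\rho$ be a convex loss, such as the absolute value, a quantile loss, Huber's loss or the square, and let $\tilde\beta_n$ be the unpenalized M-estimator. We study the minimizers $\hat\beta_n$ of
\[
Q_n(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta)+\sum_{j=1}^pw_j|\beta_j|,\qquad w_j=p'_{\lambda_n}(|\tilde\beta_{nj}|)\ge0.\tag{1.1}
\]
The second sum is the local linear approximation of a penalty $p_{\lambda_n}$, introduced by Zou and Li (2008) \cite{ZL}.

Without a penalty, growing dimension was treated by Huber (1973) \cite{Hu}, Portnoy (1984) \cite{Po}, Mammen (1989) \cite{Ma}, Bai and Wu (1994) \cite{BW} and He and Shao (2000) \cite{HS}. Fan and Peng (2004) \cite{FP} and Li, Peng and Zhu (2011) \cite{LPZ} obtained oracle properties for nonconcave penalties. Bradic, Fan and Wang (2011) \cite{BFW}, Fan, Fan and Barut (2014) \cite{FFB} and Fan, Xue and Zou (2014) \cite{FXZ} did so for weighted $\ell_1$ penalties, under other assumptions and with $p$ possibly much larger than $n$.

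Wang and Zhu (2018) \cite{WZ} state consistency, sparsity and the oracle property for (1.1) with a general convex loss and $p=O(n^{1/2})$. We refer throughout to the arXiv version of their paper. Write $D=n^{-1}\sum_ix_ix_i^T$, and let $D_{22}$ be its block corresponding to the zero coefficients. Their sparsity and oracle theorems assume $\lambda_{\min}(D)>\lambda_{\max}(D_{22})$. But if $k<p$, the last diagonal entry $d_{pp}$ of $D$ is also a diagonal entry of $D_{22}$, so
\[
\lambda_{\min}(D)\le d_{pp}\le\lambda_{\max}(D_{22}).\tag{1.2}
\]
This proves both theorems as printed for $k<p$, because their hypothesis never holds. If that hypothesis is simply deleted, both become false. The consistency theorem, which does not use it, is false as it stands. Section 4 gives the counterexamples. We therefore cannot prove these conclusions under the remaining assumptions of \cite{WZ} alone, and we prove them under corrected ones.

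The closest earlier argument known to us is that of \cite{FFB} for the quantile loss. It uses three separate stochastic estimates: a concentration bound for the loss, a uniform bound for the scores of the inactive covariates, and a quadratic approximation for the limit law. Here Lemma 3.1 does all three jobs, for a general convex loss. Clipping the score makes the remainder Lipschitz with a small constant, which gives consistency and the quadratic approximation together. The bound on the inactive scores then follows from convexity. One further variance computation gives normality for Huber-type losses over the whole range of $k$ allowed in \cite{WZ}.

The tools are classical, and we include their short proofs. Symmetrization and contraction are taken from Ledoux and Talagrand (1991) \cite{LT}; they were applied to penalized convex losses by van de Geer (2008) \cite{vdG} and in \cite{FFB}. Our use of convexity follows Pollard (1991) \cite{Pol} and Hjort and Pollard (1993) \cite{HP}. Truncation is a familiar way to obtain local curvature, see Loh (2017) \cite{Loh}, and comparison with the minimizer over the true submodel appears in \cite{BFW,FFB,FXZ}.

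\section*{\normalsize\bf 2\quad Main results}

We begin with notation. The design $X=(x_1,\dots,x_n)^T$ is deterministic, and neither $\rho$ nor the error law depends on $n$. The first $k\ge1$ coefficients are the nonzero ones. Subscripts $(1)$ and $(2)$ denote the first $k$ and the last $p-k$ coordinates. Let $z_i^T$ be the $i$th row of $X_{(1)}$, and put
\[
D_{11}=n^{-1}X_{(1)}^TX_{(1)},\qquad \ell_n=\max_i z_i^T(nD_{11})^{-1}z_i,\qquad c_n=\max\{w_j:\tilde\beta_{nj}\ne0\},
\]
where an empty maximum is zero. The assumptions of \cite{WZ} are as follows.

\begin{itemize}
\item[$(A_1)$] $\rho$ is convex on $\mathbb R$, and $\varphi$ lies between its left and right derivatives.
\item[$(A_2)$] The errors are i.i.d., $\varphi$ is almost surely continuous at $\varepsilon_1$, $E\varphi(\varepsilon_1)=0$ and $0<\sigma^2=E\varphi^2(\varepsilon_1)<\infty$. As $t\to0$, we have $G(t):=E\varphi(\varepsilon_1+t)=\gamma t+o(|t|)$ with $\gamma>0$, and $E[\varphi(\varepsilon_1+t)-\varphi(\varepsilon_1)]^2\to0$.
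\item[$(A_3)$] The eigenvalues of $D$, and hence those of $D_{11}$, lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.
\item[$(A_4)$] $\lambda_n\to0$, $p=O(n^{1/2})$ and $c_n=O_P(n^{-1/2})$.
\item[$(A_5)$] $\max_iz_i^Tz_i=o(n^{1/2})$.
\end{itemize}

By $(A_2)$, $\varphi$ takes both signs, so $\rho(t)\to\infty$ as $|t|\to\infty$ and minimizers exist. Our results hold for every measurable choice of them. Also by $(A_2)$,
\[
\omega(\delta):=\big(E[\varphi(\varepsilon_1+\delta)-\varphi(\varepsilon_1-\delta)]^2\big)^{1/2}+\sup_{0<|t|\le\delta}|G(t)/t-\gamma|\longrightarrow0\quad(\delta\downarrow0).
\]
The numbers $z_i^T(nD_{11})^{-1}z_i$ sum to $k$, so $(A_3)$ and $(A_5)$ give
\[
k\ell_n\le n\ell_n^2\to0.\tag{2.1}
\]
We add one condition for each of the three conclusions.

\begin{itemize}
\item[$(B_1)$] There is $\kappa>0$ such that, for each $\eta>0$ and all large $n$, every unit vector $v$ in the column space of $X$ satisfies $\sum_iv_i^2\,1\{|v_i|\le\eta p^{-1/2}\}\ge\kappa$.
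\item[$(B_2)$] $n^{1/2}\|w_{(1)}\|\to0$ and $(n/p)^{1/2}\min_{j>k}w_j\to\infty$ in probability.
\item[$(B_3)$] At least one of the following holds.\\
(a) $k\,\omega(C\sqrt{k\ell_n})\to0$ for every $C>0$.\\
(b) $\varphi$ is Lipschitz and is almost surely $C^1$ near $\varepsilon_1$, $G(t)=\gamma t+O(t^2)$, and $E\varphi^4(\varepsilon_1)<\infty$.
\end{itemize}

Condition $(B_1)$ prevents any direction from being determined by a few observations. Under $(A_3)$ it holds if $p=o(n)$ and $\sup_{\|u\|=1}n^{-1}\sum_i|x_i^Tu|^3=O(1)$, because the omitted part of $\sum_i v_i^2$ is at most $\eta^{-1}p^{1/2}\sum_i|v_i|^3=O(\sqrt{p/n})$. In particular it permits $p\asymp n^{1/2}$. Condition $(B_2)$ is the usual tuning requirement, as in \cite{FP}, written in terms of the weights. In the sparsity and oracle theorems it replaces both $(A_4)$ and the impossible eigenvalue hypothesis.

Condition $(B_3)$(a) is automatic for bounded $k$. For a quantile loss and an error density that is Lipschitz near zero, $\omega(\delta)=O(\delta^{1/2})$, so (a) holds when $k^5\ell_n\to0$. If $\ell_n=O(k/n)$, this means $k=o(n^{1/6})$; the corresponding condition in \cite[Theorem 3]{FFB} forces $k=o(n^{1/8})$. Condition $(B_3)$(b) puts no further restriction on $k$, and it holds for Huber's loss whenever the errors have a bounded density.

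\medskip
\noindent{\bf Theorem 2.1 (Consistency).} Under $(A_1)$--$(A_3)$ and $(B_1)$, we have $\|\tilde\beta_n-\beta_0\|=O_P(\sqrt{p/n})$. If also $c_n=O_P(n^{-1/2})$, in particular if $(A_4)$ holds, then
\[
\|\hat\beta_n-\beta_0\|=O_P(\sqrt{p/n}).
\]

\noindent{\bf Remark 2.1.} Without $(B_1)$ the estimator may be inconsistent (Example 4.1). The argument in \cite{WZ} expands $G$ at points that need not be small, and it bounds the loss in one direction at a time where a uniform bound is needed.

\medskip
\noindent{\bf Theorem 2.2 (Sparsity).} Under $(A_1)$--$(A_3)$, $(A_5)$ and $(B_2)$,
\[
P(\hat\beta_{n(2)}=0)\to1\qquad\text{and}\qquad\|\hat\beta_n-\beta_0\|=O_P(\sqrt{k/n}).
\]

\noindent{\bf Remark 2.2.} Here and in the next theorem the weights may depend on the data in any way, and the inactive columns of $X$ need only satisfy $(A_3)$.

\medskip
\noindent{\bf Theorem 2.3 (Oracle property).} Assume $(A_1)$--$(A_3)$, $(A_5)$, $(B_2)$ and $(B_3)$. Then

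(1) $\hat\beta_{n(2)}=0$ with probability tending to one;

(2) for any deterministic nonzero $u=u_n\in\mathbb R^k$, with $s_n^2=\sigma^2\gamma^{-2}u^TD_{11}^{-1}u$,
\[
\sqrt n\,s_n^{-1}u^T(\hat\beta_{n(1)}-\beta_{0(1)})=\frac1{\sqrt n\,s_n\gamma}\sum_{i=1}^nu^TD_{11}^{-1}z_i\,\varphi(\varepsilon_i)+o_P(1)\stackrel{d}{\longrightarrow}N(0,1).
\]

\noindent{\bf Remark 2.3.} This also corrects two misprints in \cite{WZ}, where $s_n^2$ has $\gamma^{-1}$ in place of $\gamma^{-2}$ and the sum has $D_{11}$ in place of $D_{11}^{-1}$.

\medskip
\noindent{\bf Remark 2.4.} The SCAD penalty has $p'_\lambda(t)=\lambda$ for $t\le\lambda$ and $p'_\lambda(t)=0$ for $t\ge a\lambda$. Assume $(A_1)$--$(A_3)$, $(A_5)$, $(B_1)$, $\lambda_n\sqrt{n/p}\to\infty$ and $\min_{j\le k}|\beta_{0j}|/\lambda_n\to\infty$. Theorem 2.1 gives $\|\tilde\beta_n-\beta_0\|=o_P(\lambda_n)$. Hence, with probability tending to one, $w_j=0$ for all $j\le k$ and $w_j=\lambda_n$ for all $j>k$. So $(B_2)$ holds. By Theorem 2.2, with probability tending to one $\hat\beta_n$ is then exactly an unpenalized M-estimator of the true submodel. This form of the oracle property does not need $(B_3)$.

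\section*{\normalsize\bf 3\quad Proofs of main results}

We treat the full model and the true submodel together. In the full model put
\[
d=p,\qquad a_i=(nD)^{-1/2}x_i,\qquad h=(nD)^{1/2}(\beta-\beta_0).
\]
In the submodel use $k$, $D_{11}$, $z_i$ and $\beta_{(1)}-\beta_{0(1)}$ instead. In both cases $\sum_ia_ia_i^T=I_d$, and distances in $h$ are between $\sqrt{n\tau_1}$ and $\sqrt{n\tau_2}$ times those in $\beta$. Let $\xi_i=\varphi(\varepsilon_i)$ and $S=\sum_i\xi_ia_i$, so that $E\|S\|^2=\sigma^2d$. The centered loss is
\[
\Lambda(h):=\sum_i[\rho(\varepsilon_i-a_i^Th)-\rho(\varepsilon_i)]=R(h)-S^Th,\qquad R(h)=\sum_i\int_0^{a_i^Th}\{\xi_i-\varphi(\varepsilon_i-s)\}\,ds.
\]
For $\delta>0$ write $[s]=\max(-\delta,\min(s,\delta))$ and define
\[
r_i(h)=\int_0^{a_i^Th}\{\xi_i-\varphi(\varepsilon_i-[s])\}\,ds,\qquad R_\delta=\sum_ir_i,\qquad H_\delta(h)=\sum_i\int_0^{a_i^Th}[s]\,ds.
\]
Since $\varphi$ is nondecreasing, $R$ and $R_\delta$ are convex and $0\le R_\delta\le R$. They agree wherever $\max_i|a_i^Th|\le\delta$. Moreover
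\[
\tfrac12\sum_i(a_i^Th)^2\,1\{|a_i^Th|\le\delta\}\le H_\delta(h)\le\tfrac12\|h\|^2.\tag{3.1}
\]

\noindent{\bf Lemma 3.1.} For all $C,\delta>0$,
\[
E\sup_{\|h\|\le C\sqrt d}|R_\delta(h)-\gamma H_\delta(h)|\le(4C+C^2)\,d\,\omega(\delta).
\]

\noindent{\bf Proof.} We may assume $\omega(\delta)<\infty$. All suprema are over the stated ball. The integrand of $r_i$ has mean $-G(-[s])$, so
\[
|ER_\delta(h)-\gamma H_\delta(h)|\le\omega(\delta)\|h\|^2/2.\tag{3.2}
\]
Let $(r_i^\circ)$ be an independent copy of $(r_i)$, and let $\zeta_i$ be independent random signs. Jensen's inequality and the symmetry of $r_i-r_i^\circ$ give, for either sign,
\[
E\sup\pm(R_\delta-ER_\delta)\le E\sup\sum_i\zeta_i(r_i-r_i^\circ)\le2E\sup\sum_i\zeta_ir_i.\tag{3.3}
\]
The integrand of $r_i$ is at most $L_i=\varphi(\varepsilon_i+\delta)-\varphi(\varepsilon_i-\delta)$ in absolute value. So for any bounded function $A$,
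\begin{align*}
\sup(A+r_i)+\sup(A-r_i)&\le\sup_{h,h'}\{A(h)+A(h')+L_i|a_i^T(h-h')|\}\\
&=\sup_h\{A(h)+L_ia_i^Th\}+\sup_h\{A(h)-L_ia_i^Th\},
\end{align*}
where the absolute value is removed by exchanging $h$ and $h'$. Conditioning on everything except $\zeta_i$, we may therefore replace $r_i(h)$ by $L_ia_i^Th$ on the right of (3.3), one index at a time, without decreasing it. Thus (3.3) is at most
\[
2C\sqrt d\;E\Big\|\sum_i\zeta_iL_ia_i\Big\|\le2C\sqrt d\,\Big(EL_1^2\sum_i\|a_i\|^2\Big)^{1/2}\le2Cd\,\omega(\delta).
\]
Since $R_\delta-ER_\delta$ vanishes at $0$, the supremum of its absolute value is at most the sum of the two one-sided suprema. Adding (3.2) completes the proof. $\Box$

\medskip
\noindent{\bf Lemma 3.2.} Suppose that the design of the model considered satisfies $(B_1)$, with $d$ in place of $p$. If random vectors $h_n$ satisfy $\Lambda(h_n)\le K_n\sqrt d\,(\|h_n\|+\sqrt d)$ with $0\le K_n=O_P(1)$, then $\|h_n\|=O_P(\sqrt d)$.

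\medskip
\noindent{\bf Proof.} Fix $C\ge1$ and $\delta>0$. By (3.1) and $(B_1)$ with $\eta=\delta/C$, for large $n$ we have $H_\delta\ge\kappa C^2d/2$ on the sphere $\|h\|=C\sqrt d$. By Lemma 3.1 and Markov's inequality, the event that $R\ge\gamma\kappa C^2d/4$ on this sphere then has probability at least $1-20\,\omega(\delta)/(\gamma\kappa)$. The event does not involve $\delta$, so its probability tends to one. On it, if $\|h_n\|\ge C\sqrt d$, convexity and $R(0)=0$ give
\[
\tfrac14\gamma\kappa C\sqrt d\,\|h_n\|\le R(h_n)\le(\|S\|+2K_n\sqrt d)\,\|h_n\|.
\]
Hence $P(\|h_n\|\ge C\sqrt d)\le P(\|S\|/\sqrt d+2K_n\ge\gamma\kappa C/4)+o(1)$. Let $n\to\infty$ and then $C\to\infty$. $\Box$

\medskip
\noindent{\bf The proof of Theorem 2.1:} In the full model, let $\tilde h$ and $\hat h$ correspond to $\tilde\beta_n$ and $\hat\beta_n$. Since $\Lambda(\tilde h)\le0$, Lemma 3.2 gives $\|\tilde h\|=O_P(\sqrt p)$. Next, $Q_n(\hat\beta_n)\le Q_n(\tilde\beta_n)$ yields
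\[
\Lambda(\hat h)\le n\sum_jw_j(|\tilde\beta_{nj}|-|\hat\beta_{nj}|)\le c_n\sqrt{np/\tau_1}\,(\|\hat h\|+\|\tilde h\|),
\]
because the terms with $\tilde\beta_{nj}=0$ are nonpositive. Apply Lemma 3.2 again. $\Box$

\medskip
\noindent{\bf The proof of Theorem 2.2:} Let $\bar\beta$ minimize $Q_n$ subject to $\beta_{(2)}=0$, and choose $\bar\beta=\hat\beta_n$ whenever $\hat\beta_{n(2)}=0$. Let $\bar h$ be the corresponding value of $h$; its norm is the same in both models.

In the submodel, $n$ times the penalty is a Lipschitz function of $h$ with constant
\[
\mu_n=\sqrt{n/\tau_1}\,\|w_{(1)}\|=o_P(1),\tag{3.4}
\]
so $\Lambda(\bar h)\le\mu_n\|\bar h\|$. Unit vectors in the column space of $X_{(1)}$ have entries bounded by $\sqrt{\ell_n}$, so by (2.1) the submodel satisfies $(B_1)$ with $\kappa=1$. Lemma 3.2 gives
\[
\|\bar h\|=O_P(\sqrt k),\qquad\max_i|x_i^T(\bar\beta-\beta_0)|\le\sqrt{\ell_n}\,\|\bar h\|=o_P(1).\tag{3.5}
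\]

Now pass to the full model and fix $\delta$ with $\omega(\delta)<\infty$. By Lemma 3.1, (3.1) and (3.5), the maximum $M$ of $R_\delta$ on the ball $\|h-\bar h\|\le2\sqrt p$ is $O_P(p)$. Any segment in the concentric ball of radius $\sqrt p$ can be prolonged by $\sqrt p$ within the larger ball. So the nonnegative convex function $R_\delta$ is $(M/\sqrt p)$-Lipschitz on the smaller ball.

By (3.5), with probability tending to one $R=R_\delta$ near $\bar h$. The loss term of $Q_n$ is then Lipschitz near $\bar\beta$ with constant
\[
\nu_n=\sqrt{\tau_2/n}\,(\|S\|+M/\sqrt p)=O_P(\sqrt{p/n}).
\]
By $(B_2)$, with probability tending to one every $\beta$ near $\bar\beta$ with $\beta_{(2)}\ne0$ therefore satisfies
\[
Q_n(\beta)\ge Q_n(\beta_{(1)},0)+\big(\min_{j>k}w_j-\nu_n\big)\|\beta_{(2)}\|>Q_n(\bar\beta).
\]
But $Q_n\le Q_n(\bar\beta)$ on the segment from $\bar\beta$ to $\hat\beta_n$. Hence $\hat\beta_{n(2)}=0$ and $\hat\beta_n=\bar\beta$ on this event, and (3.5) gives the rate. $\Box$

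\medskip
\noindent{\bf The proof of Theorem 2.3:} Part (1) is contained in Theorem 2.2. For part (2), work in the submodel and put $h^*=S/\gamma$ and $e=\bar h-h^*$. It suffices to prove
\[
\|e\|=o_P(1).\tag{3.6}
\]
Indeed, let $v$ be the unit vector along $D_{11}^{-1/2}u$. When $\hat\beta_n=\bar\beta$, the statistic in (2) equals $\gamma\sigma^{-1}v^T\bar h$. By (3.6) this is $\sigma^{-1}\sum_i(v^Ta_i)\xi_i+o_P(1)$, which is the stated expansion. Lindeberg's theorem applies because $\sum_i(v^Ta_i)^2=1$ and $\max_i(v^Ta_i)^2\le\ell_n\to0$.

\smallskip
{\it Case} (a). Fix $C$ and take $\delta=C\sqrt{k\ell_n}$. On the ball $\|h\|\le C\sqrt k$ we have $R_\delta=R$ and $H_\delta(h)=\|h\|^2/2$. Lemma 3.1 gives, uniformly on this ball,
\[
\Lambda(h)=\tfrac\gamma2\|h-h^*\|^2-\tfrac\gamma2\|h^*\|^2+o_P(1).
\]
Both $\|\bar h\|$ and $\|h^*\|$ are $O_P(\sqrt k)$, and $C$ is arbitrary. So by (3.4),
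\[
\tfrac\gamma2\|e\|^2+o_P(1)=\Lambda(\bar h)-\Lambda(h^*)\le\mu_n\|e\|,
\]
which proves (3.6).

\smallskip
{\it Case} (b). Now $\Lambda$ is differentiable, and $\|\nabla\Lambda(\bar h)\|\le\mu_n$ by (3.4). Put $\pi_{ij}=a_i^Ta_j$. Then
\[
|\pi_{ij}|\le\ell_n,\qquad\sum_j\pi_{ij}^2=\pi_{ii},\qquad\sum_i\pi_{ii}^2\le k\ell_n\to0.
\]
Let $m_i$ be the infimum of the difference quotients of $\varphi$ on $[\varepsilon_i-\delta,\varepsilon_i+\delta]$. By bounded convergence $Em_1\to E\varphi'(\varepsilon_1)=\gamma$ as $\delta\downarrow0$, so we can fix $\delta$ with $m=Em_1>0$. The squared Frobenius norm of $\sum_im_ia_ia_i^T-mI_k$ has mean ${\rm Var}(m_1)\sum_i\pi_{ii}^2\to0$. Also $\max_i|a_i^T\bar h|$ and $\max_i|a_i^Th^*|$ are $O_P(\sqrt{k\ell_n})$. Hence, with probability tending to one,
\[
e^T\{\nabla\Lambda(\bar h)-\nabla\Lambda(h^*)\}\ge\sum_im_i(a_i^Te)^2\ge\tfrac m2\|e\|^2.
\]
It remains to show that $\|\nabla\Lambda(h^*)\|=o_P(1)$.

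Let $t_i=a_i^Th^*=\gamma^{-1}\sum_j\pi_{ij}\xi_j$ and $\Delta_i(t)=\varphi(\varepsilon_i-t)-\xi_i-G(-t)$. The functions $\Delta_i$ are uniformly Lipschitz, vanish at $0$, and have mean zero for fixed $t$. Let $Y_i$ be $\Delta_i(t_i)$ with the $i$th summand of $t_i$ deleted. Let $Y_{ij}$ be the same with the $i$th and $j$th summands deleted. Below, $K$ denotes constants independent of $n$. Since $S=\gamma\sum_it_ia_i$ and $|G(-t)+\gamma t|\le Kt^2$ for all $t$,
\[
-\nabla\Lambda(h^*)=\sum_i\{\Delta_i(t_i)+G(-t_i)+\gamma t_i\}a_i=\sum_i(Y_i+b_i)a_i,\qquad|b_i|\le K(t_i^2+\pi_{ii}|\xi_i|).
\]
As $Et_i^4\le K\pi_{ii}^2$, we get $E\|\sum_ib_ia_i\|^2\le\sum_iEb_i^2\le Kk\ell_n$.

For the $Y_i$ we use a covariance identity familiar from the analysis of leave-one-out estimates, compare \cite{RW}. If $i\ne j$, then $Y_{ij}$ does not depend on $\varepsilon_j$, while $Y_j$ and $Y_{ji}$ integrate to zero over $\varepsilon_j$. The same holds with $i$ and $j$ exchanged. Therefore
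\[
|EY_iY_j|=|E(Y_i-Y_{ij})(Y_j-Y_{ji})|\le K\pi_{ij}^2.
\]
Together with $EY_i^2\le K\pi_{ii}$, this gives
\[
E\Big\|\sum_iY_ia_i\Big\|^2=\sum_{i,j}\pi_{ij}EY_iY_j\le K\sum_i\pi_{ii}^2+K\ell_n\sum_{i,j}\pi_{ij}^2\le2Kk\ell_n\to0.\quad\Box
\]

\section*{\normalsize\bf 4\quad Counterexamples}

Each example below satisfies $(A_1)$--$(A_5)$. Together they show that none of $(B_1)$--$(B_3)$ can be deleted. We do not claim that these conditions are the weakest possible. One-way layouts are a known source of counterexamples; see Lei, Bickel and El Karoui (2018) \cite{LBE}.

\medskip
\noindent{\bf Example 4.1 (The design).} Take $\rho(t)=|t|$, standard Cauchy errors, $p=\lfloor\sqrt n\rfloor$, $k=1$, and SCAD with $\lambda_n=1/n$. For $2\le j\le p$, let the $j$th column of $X$ be $\sqrt n$ times the $j$th coordinate vector. Let the first column be the indicator of the remaining $n-p+1$ rows. Then $D$ is diagonal, with entries tending to one.

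For $j\ge2$, the coordinate $\hat\beta_{nj}$ minimizes $n^{-1}|\varepsilon_j-\sqrt n\,b|+w_j|b|$ over $b$. Since $w_j\le1/n<n^{-1/2}$, the unique minimizer is $\varepsilon_j/\sqrt n$. Consequently
\[
P(\|\hat\beta_n-\beta_0\|>1)\ge P\Big(\max_{2\le j\le p}|\varepsilon_j|>\sqrt n\Big)\to1-\exp(-2/\pi)>0.
\]
This contradicts Theorem 2.1 of \cite{WZ}.

\medskip
\noindent{\bf Example 4.2 (The weights).} Take $\rho(t)=t^2/2$, standard normal errors, $\beta_0=(1,0)^T$, and a bounded design with $D=I_2$. Let $p_{\lambda}(t)=\lambda t$ with $\lambda_n=n^{-1/2}$. Then $\sqrt n\,\hat\beta_{nj}$ is a $N(\sqrt n\,\beta_{0j},1)$ variable soft-thresholded at $1$. Hence
\[
P(\hat\beta_{n2}=0)=P(|N(0,1)|\le1)<1,\qquad\sqrt n(\hat\beta_{n1}-1)\stackrel d\longrightarrow N(-1,1).
\]
Both parts of the oracle property fail, although $(B_1)$ and $(B_3)$ hold.

\medskip
\noindent{\bf Example 4.3 (The growth of $k$).} Let $m\to\infty$ through odd integers, and put $k=p=\lfloor m^{3/4}\rfloor$ and $n=km$. Split the observations into $k$ groups of size $m$. In group $j$, let $x_i$ be $\sqrt k$ times the $j$th coordinate vector. Take $\rho(t)=|t|$ and SCAD with $\lambda_n=1/n$. Let $\varepsilon_i=q(U_i)$, where the $U_i$ are independent and uniform on $[-1,1]$ and $q(x)=x+|x|^{3/2}/2$.

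The function $q$ is increasing on $[-1,1]$, so the errors have median zero. Their density is continuous at zero with value $1/2$. Thus $\sigma=\gamma=1$, $D=I_k$, and $k\ell_n=k/m\to0$. Conditions $(B_1)$ and $(B_2)$ hold, the second half of $(B_2)$ being empty.

The slopes of the loss in $\beta_j$ are odd multiples of $\sqrt k/n>w_j$, so the penalty does not move the minimizer. Hence $\hat\beta_{nj}-\beta_{0j}=q(V_j)/\sqrt k$, where $V_j$ is the median of the $U_i$ in group $j$. For $u=k^{-1/2}(1,\dots,1)^T$, the statistic of Theorem 2.3 is $T=\sqrt{m/k}\sum_jq(V_j)$. The $V_j$ are independent and symmetric, $EV_j^2=1/(m+2)$, and $\sqrt m\,V_1\stackrel d\to N(0,1)$. So for some $c>0$ and all large $m$,
\[
{\rm Var}(T)\le\tfrac94,\qquad ET=\tfrac12\sqrt{mk}\,E|V_1|^{3/2}\ge c\,m^{1/8}.
\]
Therefore $T\to\infty$ in probability. This also settles the case $k=p$ left aside in (1.2): if the eigenvalue hypothesis is read as empty there, Theorem 2.3 of \cite{WZ} is false in that case.

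\end{document}
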